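\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,thmtools,thm-restate,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\declaretheorem[style=plain,name=Theorem]{theorem}
\declaretheorem[style=plain,sibling=theorem,name=Lemma]{lemma}
\declaretheorem[style=plain,sibling=theorem,name=Proposition]{proposition}
\declaretheorem[style=definition,sibling=theorem,name=Definition]{definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cov}{\mathrm{Cov}}

\title{A Short Proof of Hierarchical Orthogonality\\ in Large Language Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical orthogonality is the statement that, in the representation space of a large language model, the vector of a concept (e.g., \texttt{animal}) is perpendicular to differences between the vectors of its refinements (e.g., \texttt{mammal} and \texttt{bird}). Park, Choe, Jiang, and Veitch state this as a theorem in four parts. However, their proof treats the parts separately, and relies on a property of the inner product that it does not establish. We obtain all four parts from a single subtraction. Our proof keeps just one case of that property: directions that raise the logits of disjoint sets of tokens are orthogonal. This takes one line to verify once the unembeddings are whitened about the canonical origin. It costs no generality, because the conclusion of the theorem, applied to arbitrary token sets, implies it. It also cannot be dropped, because the conclusion fails for some causal inner products.
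\end{abstract}

\section{Introduction}

A basic aim of interpretability is to read relations between concepts off the geometry of their representations. One of the few exact results of this kind is the \emph{hierarchical orthogonality} theorem of \citet[Theorem~8]{park2025}. It concerns vectors $\bar\ell_w$ that steer a language model toward an attribute $w$. It says, for example, that $\bar\ell_{\texttt{animal}}$ is orthogonal both to $\bar\ell_{\texttt{mammal}}-\bar\ell_{\texttt{animal}}$ and to $\bar\ell_{\texttt{bird}}-\bar\ell_{\texttt{mammal}}$.

The original proof starts by showing that a child-minus-parent vector represents an auxiliary contrast. It concludes orthogonality from a property ascribed to the causal inner product of \citet{park2024}. The later parts use a projection formula for polytope representations, a second appeal to the same property, and three applications of the Pythagorean theorem. However, the causal inner product is defined by a condition on causally separable concepts, and a parent is not causally separable from its child. So the argument leaves open where the orthogonality comes from.

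This paper gives a shorter proof that also supplies the missing step:
\begin{enumerate}
\item We rescale $\bar\ell_w$ to $u_w=\bar\ell_w/\|\bar\ell_w\|^2$, so that removing a subset of tokens becomes subtracting a vector. After whitening about the canonical origin, disjoint sets have orthogonal vectors.

\item From this fact alone, we show that $u_w^\top\bar\ell_z$ equals $1$ when $z$ lies inside $w$, and $0$ when it lies outside. All four parts of the theorem follow (Theorem~\ref{thm:main}).

\item Separately from the proof, we check that no strength is lost. The orthogonality of disjoint sets is a special case of the property invoked in the original proof, and is necessary for its conclusion. Some such property must be used: read as a claim about every causal inner product, the theorem is false.
\end{enumerate}

\section{Preliminaries}

We first recall the setting of \citet{park2025}.

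\subsection{Large Language Models}

A model maps a context $x$ to $\lambda(x)\in\R^d$, and a token $y$ of a finite vocabulary to $\gamma(y)\in\R^d$. It outputs $y$ with probability proportional to $\exp(\lambda(x)^\top\gamma(y))$. An origin $\bar\gamma_0$ and an invertible matrix $A$ determine a \emph{representation space}, with coordinates
\begin{equation}\label{eq:space}
g(y)=A(\gamma(y)-\bar\gamma_0),\qquad \ell(x)=A^{-\top}\lambda(x).
\end{equation}
In every such space, $\PP(y\mid\ell)\propto\exp(\ell^\top g(y))$. Norms and angles are Euclidean in these coordinates, so choosing $A$ amounts to choosing an inner product. We write $\E$ and $\Cov$ for moments over a uniformly random token, and take $\Cov(\gamma)$ to be invertible.\footnote{Nothing is lost. Components orthogonal to all differences $g(y)-g(y')$ affect no probability. The convention of maximizing the magnitude in \citet[Definition~5]{park2025} discards these components, so one may project onto the span of the differences.}

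\subsection{Concepts and Hierarchy}

An attribute $w$ is described by the nonempty set $\Y(w)$ of tokens that have it. We say that $z$ lies \emph{inside} $w$, written $z\prec w$, if $\Y(z)\subseteq\Y(w)$. It lies \emph{outside} $w$ if the two sets are disjoint. A concept is a variable whose values are mutually exclusive attributes, and its distribution is taken conditionally on the output having one of them. The \emph{binary feature} for $w$ has values $\{\texttt{not\_w},\texttt{is\_w}\}$, and the \emph{contrast} $z_0\Rightarrow z_1$ has values $\{z_0,z_1\}$.

A concept $Z$ is \emph{subordinate} to $W$ if all values of $Z$ lie inside one value of $W$. Two concepts are \emph{causally separable} if every joint setting of their values has a well-defined output. An inner product is \emph{causal} if causally separable contrasts defined by counterfactual word pairs have orthogonal representations.

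\subsection{Linear and Vector Representations}

\begin{definition}\label{def:linear}
A vector $v$ is a \emph{linear representation} of a binary concept $W$ if, for every $\ell$ and every $\alpha>0$, replacing $\ell$ by $\ell+\alpha v$ strictly raises $\PP(W=1\mid\ell)$ and preserves the distribution of each concept subordinate to or causally separable from $W$.
\end{definition}

The following observation is due to \citet[Theorem~4]{park2025}, who need it to define vector representations. We prove it again so that nothing is imported.

\begin{restatable}[Two Logit Levels]{lemma}{Levels}\label{lem:levels}
If $v$ is a linear representation of the binary feature for $w$, then $v^\top g(y)=c+b\,\one_{\Y(w)}(y)$ for some constants $c\in\R$ and $b>0$.
\end{restatable}

Proofs are collected in Appendix~\ref{app:proofs}.

\begin{definition}\label{def:vector}
Take $\|v\|=1$ in Lemma~\ref{lem:levels}. The \emph{vector representation} of $w$ is $\bar\ell_w=bv$. The origin $\bar\gamma_0$ is \emph{canonical} if $c=0$ for all attributes under discussion.
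\end{definition}

Whether an origin is canonical does not depend on $A$. For example, the unembedding of any token with none of the attributes is canonical. Like the original proof, we work with a canonical origin throughout.\footnote{A shared origin is indispensable. If each attribute had its own, then $-\bar\ell_w$ would represent $\texttt{not\_w}$. Part~(a) of Theorem~\ref{thm:main}, applied to $z\prec w$ and to $\texttt{not\_w}\prec\texttt{not\_z}$, would then give $\|\bar\ell_z-\bar\ell_w\|^2=0$ for any inner product.} Then
\begin{equation}\label{eq:levels}
\bar\ell_w^\top g(y)=\|\bar\ell_w\|^2\,\one_{\Y(w)}(y).
\end{equation}

\section{From Disjointness to Hierarchy}

The plan is to choose a scale on which representations add like sets, and then to split a parent into a child and the remainder.

\subsection{Indicator Vectors}

\begin{definition}\label{def:exclusion}
A vector $u$ is the \emph{indicator vector} of a token set $S$ if $u^\top g(y)=\one_S(y)$ for every $y$. A representation space \emph{respects exclusion} if indicator vectors of disjoint sets, whenever they exist, are orthogonal.
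\end{definition}

By \eqref{eq:levels}, the set $\Y(w)$ has the indicator vector
\begin{equation}\label{eq:u}
u_w=\bar\ell_w/\|\bar\ell_w\|^2,\qquad\text{which satisfies}\quad u_w^\top\bar\ell_w=1.
\end{equation}

Every model has a representation space that respects exclusion. Define the \emph{whitened space} by
\begin{equation}\label{eq:white}
g(y)=M^{-1/2}(\gamma(y)-\bar\gamma_0),\qquad M=\E\big[(\gamma-\bar\gamma_0)(\gamma-\bar\gamma_0)^\top\big].
\end{equation}
The experiments of \citet[Section~5.1]{park2025} use this formula with $\bar\gamma_0$ replaced by $\E[\gamma]$, which they regard as an approximation to the canonical origin.

\begin{restatable}[Disjoint Sets Are Orthogonal]{lemma}{White}\label{lem:white}
The whitened space respects exclusion.
\end{restatable}

\subsection{Hierarchical Orthogonality}

The idea is that $u_{\texttt{animal}}-u_{\texttt{mammal}}$ is the indicator vector of the animals that are not mammals. It is therefore orthogonal to $\bar\ell_{\texttt{mammal}}$, which gives $u_{\texttt{animal}}^\top\bar\ell_{\texttt{mammal}}=1$. Every kind of animal gives the same value, so the value cancels in differences.

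\begin{restatable}[Hierarchical Orthogonality]{theorem}{Main}\label{thm:main}
Work in the whitened space, or in any other space that respects exclusion. For attributes that have vector representations:
\begin{enumerate}[label=(\alph*)]
\item if $z\prec w$, then $\bar\ell_w\perp\bar\ell_z-\bar\ell_w$;
\item if $\{z_0,z_1\}$ is subordinate to the binary feature for $w$, then $\bar\ell_w\perp\bar\ell_{z_1}-\bar\ell_{z_0}$;
\item if $\{z_0,z_1\}$ is subordinate to $\{w_0,w_1\}$, then $\bar\ell_{w_1}-\bar\ell_{w_0}\perp\bar\ell_{z_1}-\bar\ell_{z_0}$;
\item if $w_2\prec w_1\prec w_0$, then $\bar\ell_{w_1}-\bar\ell_{w_0}\perp\bar\ell_{w_2}-\bar\ell_{w_1}$.
\end{enumerate}
\end{restatable}

These are the four conclusions of \citet[Theorem~8]{park2025}. Part~(b) includes the case where $z_0$ and $z_1$ both lie outside $w$. In the whitened space, no property of the inner product is assumed.

\section{The Choice of Inner Product}\label{sec:choice}

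We now compare the hypotheses of the two proofs. Nothing in this section is needed for Theorem~\ref{thm:main}.

\paragraph{The Property Used in the Original Proof}
\citet[Appendix~B.2]{park2025} appeal to the following principle: a representation that leaves a contrast unchanged is orthogonal to the representation of that contrast. They admit arbitrary token sets as attributes, and recognize a representation by its pattern of logits.

Respecting exclusion is one case of this principle. Let $S$ and $T$ be disjoint nonempty sets with indicator vectors $u_S$ and $u_T$, and let $R$ be the set of remaining tokens. It is nonempty, since otherwise $(u_S+u_T)^\top g\equiv1$ and $\Cov(\gamma)$ would be singular. Then $u_S$ represents the contrast $R\Rightarrow S$, which $u_T$ leaves unchanged. The principle gives $u_S\perp u_T$.

The principle cannot be kept in full. The logit pattern that identifies $\bar\ell_z-\bar\ell_w$ as a representation of $(w\setminus z)\Rightarrow z$ equally identifies $\bar\ell_z-t\bar\ell_w$, for every $t$. Only one of these vectors is orthogonal to $\bar\ell_w$. To single out $t=1$, a proof must use the magnitudes, as ours does through \eqref{eq:u}.

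\paragraph{Necessity}
The case that we keep is forced by the conclusion.

\begin{restatable}[Hierarchy Implies Exclusion]{proposition}{Converse}\label{prop:converse}
For each nonempty token set $S$ with an indicator vector $u_S$, put $\bar\ell_S=u_S/\|u_S\|^2$. If part~(a) holds for all nested pairs of such sets, then the space respects exclusion.
\end{restatable}

Thus, with token sets as attributes, Theorem~\ref{thm:main} covers \emph{every} representation space in which the original statement is true.

\paragraph{Causality Alone Is Not Enough}
One might hope to replace Definition~\ref{def:exclusion} by the requirement that the inner product be causal. This fails even for covariance whitening, the explicit causal inner product of \citet{park2024}.

\begin{restatable}[The Angle Under Covariance Whitening]{proposition}{Angle}\label{prop:angle}
Suppose that $\Cov(g)=I$, and that $z$ and $w$ have vector representations with $\Y(z)\subsetneq\Y(w)$. Let $p$ and $q$ be the fractions of the vocabulary in $\Y(z)$ and in $\Y(w)\setminus\Y(z)$. Then
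\[
\cos(\bar\ell_w,\ \bar\ell_z-\bar\ell_w)=-\sqrt{\frac{pq}{(1-p)(1-q)}}\neq0.
\]
\end{restatable}

For a concrete case, take the vocabulary $\{\text{dog},\text{eagle},\text{stone}\}$ with non-collinear unembeddings in $\R^2$, and put the origin at ``stone''. Two causally separable concepts would need four distinct outputs, so there are none, and every inner product is causal. The sets $\{\text{dog}\}$ and $\{\text{dog},\text{eagle}\}$ have indicator vectors, and these satisfy Definition~\ref{def:linear}. Under covariance whitening, the cosine above is $-1/2$.

For attributes that occupy a small part of a large vocabulary, the cosine is close to zero. So there is no conflict with the experiments of \citet{park2025}. Appendix~\ref{app:causal} gives a condition under which the whitened space \eqref{eq:white} is itself causal.

\section{Discussion and Related Work}

We asked why a parent vector should be orthogonal to the differences among its children. The reason is that disjoint sets have orthogonal indicator functions, and whitening about the canonical origin carries this fact into the representation space.

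\paragraph{Related Work}
The framework, Lemma~\ref{lem:levels} with its odds argument, and the four conclusions of Theorem~\ref{thm:main} are due to \citet{park2025}, building on \citet{park2024}. We know of no other proof offered for the exact statement. The closest argument is Appendix~G of \citet{park2025}. It derives orthogonality from set inclusion for sample means of independent Gaussian vectors, treating those vectors as mutually orthogonal. Similarly, \citet{golechha2025} argue that in high-dimensional whitened spaces the pattern appears even for random concepts. The idea that whitening and set inclusion account for the orthogonality belongs to these two works. The proof here is exact, and uses neither randomness nor high dimension. \citet{nava2026} recover approximate orthogonality from a model of word co-occurrence, which they analyze in a Haar basis. \citet{nguyen2026} impose the orthogonality as a design condition.

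The mathematical ingredients are classical. Orthogonality between differences of nested normalized indicators underlies the Haar system \citep{haar1910} and its versions on trees \citep{gavish2010}. Near-orthogonality of mutually exclusive concepts has been proposed for vision models \citep{doumanoglou2023}. The angle identity used for Proposition~\ref{prop:angle} is the similar-triangles property of inversion \citep[Chapter~5]{coxeter1967}.

\paragraph{Implications and Future Work}
In the whitened space, hierarchical orthogonality is automatic once exact vector representations exist. Its empirical content therefore lies in which token sets have such representations. Trained models satisfy \eqref{eq:levels} only approximately, and it would be useful to know how much of the measured deviation from orthogonality this error explains. The argument also says nothing about internal layers, where \citet{gangloff2026} finds that the orthogonality fails for mathematical concepts.

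\appendix

\section{Proofs}\label{app:proofs}

The first three subsections are the entire proof of hierarchical orthogonality, starting from Definition~\ref{def:linear}. The last two support Section~\ref{sec:choice}.

\subsection{Proof of Lemma~\ref{lem:levels}}
\Levels*
\begin{proof}
Adding $v$ to the context multiplies the odds of $y$ against $y'$ by $\exp(v^\top g(y)-v^\top g(y'))$. Two tokens on the same side of $\Y(w)$ form a subordinate contrast, so for them this factor is $1$. Hence $v^\top g$ has the stated form. The odds of $\texttt{is\_w}$ are then multiplied by $e^b$, so $b>0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:white}}
\White*
\begin{proof}
Since $\E[gg^\top]=I$, disjoint sets $S$ and $T$ give $u_S^\top u_T=\E[(u_S^\top g)(u_T^\top g)]=\E[\one_S\one_T]=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\Main*
\begin{proof}
As a multiple of $u_z$, the vector $\bar\ell_z$ is orthogonal to the indicator vector of any set disjoint from $\Y(z)$. If $z$ lies outside $w$, this gives $u_w^\top\bar\ell_z=0$. If $z$ lies inside $w$, then $u_w-u_z$ is the indicator vector of $\Y(w)\setminus\Y(z)$, so $u_w^\top\bar\ell_z=u_z^\top\bar\ell_z=1$. Hence
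\begin{equation}\label{eq:key}
\bar\ell_w\perp\bar\ell_z-\bar\ell_{z'}\quad\text{whenever $z$ and $z'$ lie both inside or both outside $w$.}
\end{equation}
This is (b), and (a) is the case $z'=w$. In (c), $z_0$ and $z_1$ both lie inside one of $w_0,w_1$ and outside the other. In (d), $w_1$ and $w_2$ both lie inside each of $w_0,w_1$. In either case, apply \eqref{eq:key} with $w=w_1$ and with $w=w_0$, and subtract.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:converse}}
\Converse*
\begin{proof}
The indicator vector of the empty set is $0$, so let $S$ and $T$ be disjoint nonempty sets with indicator vectors. Their union has indicator vector $u_S+u_T$. Part~(a) for $S\subseteq S\cup T$ says that $(u_S+u_T)^\top\bar\ell_S=1$. Since $u_S^\top\bar\ell_S=1$, we get $u_T^\top\bar\ell_S=0$, that is, $u_T\perp u_S$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:angle}}
\Angle*
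\begin{proof}
Substituting $\bar\ell_w=u_w/\|u_w\|^2$ and $\bar\ell_z=u_z/\|u_z\|^2$, and expanding, gives
\[
\bar\ell_w^\top(\bar\ell_z-\bar\ell_w)=\frac{u_z^\top(u_w-u_z)}{\|u_w\|^2\|u_z\|^2},\qquad
\|\bar\ell_w\|\,\|\bar\ell_z-\bar\ell_w\|=\frac{\|u_w-u_z\|}{\|u_w\|^2\|u_z\|}.
\]
So the required cosine equals $\cos(u_z,\,u_w-u_z)$. When $\Cov(g)=I$, we have $u^\top u'=\Cov(u^\top g,\,u'^\top g)$ for all $u,u'$. The cosine is therefore the correlation between the indicators of two disjoint events with probabilities $p$ and $q$, which is $-pq/\sqrt{p(1-p)\,q(1-q)}$.
\end{proof}

\section{Is the Whitened Space Causal?}\label{app:causal}

In the original coordinates $\lambda$, let $F$ be the span of the linear representations of the features under discussion. Let $C$ be the corresponding span for the counterfactual contrasts.

\begin{proposition}[Compatibility with Causal Separability]
Suppose that covariance whitening gives a causal inner product, and that $F\cap C=\{0\}$. Then the canonical origin can be chosen so that the inner product of the whitened space \eqref{eq:white} is causal.
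\end{proposition}

\begin{proof}
Being canonical constrains the functional $\lambda\mapsto\lambda^\top\bar\gamma_0$ only on $F$. Since $F\cap C=\{0\}$, we may also require it to equal $\lambda\mapsto\lambda^\top\E[\gamma]$ on $C$. Then $m=\E[\gamma]-\bar\gamma_0$ annihilates $C$, and $M=\Cov(\gamma)+mm^\top$. For $\lambda,\lambda'\in C$, the inner product in the whitened space is thus $\lambda^\top M\lambda'=\lambda^\top\Cov(\gamma)\lambda'$. This is their inner product under covariance whitening.
\end{proof}

\end{document}
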